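# The Price of Heterogeneity in Federated Nonlinear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for federated system identification add a noise term, which decays with the number of clients, to a term $C_2\epsilon$, where $\epsilon$ bounds the distance between clients. In existing bounds $C_2$ is proportional to a condition number $\kappa$ of the features. We determine how small it can be. Suppose that each client holds $N$ trajectories of length $T$, and that $N$ is less than the number of features. For large $\kappa$, every estimator with a near-centralized noise term has $C_2\gtrsim\sqrt{\kappa/(NT)}$, up to a logarithm. Its output can thus be much farther from every client than the clients are from each other, even if it sees all the raw data. Federated averaging attains this order when each local pass runs backward in time, whereas pooled least squares loses a factor of at least $\sqrt{NT}$. The restriction on $N$ is exact: with as many trajectories as features, $C_2=1$ is attainable.

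## I. Introduction

Similar machines can learn their dynamics faster by collaborating. Tupe, Hartman, Varshney and Prakash [1] study $M$ linearly-parameterized nonlinear systems whose parameters are within $\epsilon$ of one another. They state an error bound
$$\tilde O\big(1/\sqrt{MNT}\big)+\big(b/s^2+\tfrac12\big)\epsilon,\tag{1}$$
where $b$ bounds the squared norm of the features and $s$ is their excitation level. Only the second term remains in a large fleet, and $b/s^2$ is large whenever the state is large compared with the perturbations that excite it.

One might expect a better estimator to remove this factor. If the regressors were independent of the noise, local least squares would be unbiased, and averaging would give the floor $\epsilon$. In a dynamical system, however, noise enters later regressors. We show that this lets small differences between clients imitate a large change in a parameter that they share.

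This paper makes three contributions.

- **Lower bound.** We construct fleets satisfying the assumptions of [1] on which every estimator amplifies heterogeneity by about $\sqrt{\kappa/(NT)}$, where $\kappa\asymp b/s^2$. The construction works whenever a client has fewer trajectories than features.
- **Matching algorithm.** Reverse-time federated averaging converges geometrically, keeps the $\sqrt M$ speedup, and has heterogeneity constant $3\max\{1,\sqrt{\kappa/(NT)}\}$.
- **Exact range.** With as many trajectories as features, the constant drops to $1$. Unlike (1), the best guarantee is therefore not a function of the product $NT$.

## II. Related Works

### A. System Identification

Simchowitz et al. [2] introduced the martingale small-ball condition, and Musavi et al. [3] verified it for real-analytic features. Dean et al. [4] regress across independent rollouts at a single time, a device that we reuse. Tu et al. [5] show that the rate for one system changes when the total number of trajectories becomes comparable to the dimension. Our transition concerns the number per client, and the total may be far larger.

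Running stochastic gradient descent backward to remove temporal bias is due to Jain et al. [6]. Chang and Shahrampour [7] apply it to networks of identical linear systems, and related weights appear in [8]. Our addition is the heterogeneity bound and its optimality.

### B. Heterogeneous Panels

Chamberlain [9] and Lee [10] show that the mean coefficient of a short dynamic panel need not be identified, and Lee characterizes the identified set. That individual trends can be mistaken for persistence is familiar from earnings data [11]. These works do not give a minimax constant in terms of excitation and sample size. Our construction uses an exact form of this confounding, which is a rewriting of the feedback code of Schalkwijk and Kailath [12].

### C. Federated System Identification

FedSysID [13] treats linear systems with more trajectories per client than features. Its heterogeneity term, like that of (1), is linear in a condition number. Xin et al. [14] give related upper bounds for learning from a similar system. We know of no earlier lower bound showing that conditioning must multiply $\epsilon$ for every estimator.

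## III. The Optimal Heterogeneity Constant

We first fix the model, then give the lower bound and the two upper bounds. Norms are Euclidean or spectral, and $C,c>0$ are absolute constants that may change from line to line.

### A. Preliminaries

Client $i\in[M]$ records $N$ trajectories of
$$x_{t+1}=\theta^{(i)}\phi(x_t,u_t)+w_t,\qquad t=0,\dots,T-1,$$
where $\phi:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^d$ is known. Write $\phi_t=\phi(x_t,u_t)$. Let $\mathcal F_t$ be generated by a trajectory's states and inputs up to time $t$, with $\mathcal F_{-1}$ trivial. An *$\epsilon$-fleet* satisfies the following.

- Assumption 1: $\phi$ is real-analytic, and each system is input-to-state stable over the range of its initial states, inputs and disturbances. These variables are bounded and mutually independent. Within a client, the inputs are i.i.d. and so are the disturbances. Both laws are centered, have positive definite covariance, and are not concentrated on a Lebesgue null set.
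- Assumption 2: $\mathbb E e^{v^\top w_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.
- Assumption 3: Almost surely, $\|\phi_t\|^2\le b$ and $\Pr(|v^\top\phi_t|\ge s\mid\mathcal F_{t-1})\ge p$ for all unit $v$.
- Assumption 4: $\max_{i,l}\|\theta^{(i)}-\theta^{(l)}\|\le\epsilon$.

This is the setting of [1], with the constants of its analysis made explicit. We do not use its theorem. Put
$$\lambda=ps^2,\qquad \kappa=b/\lambda\ge d.$$
An estimator may see all the data and know $\phi,\sigma,s,p,b,\epsilon$. As in [1], it is not given the noise law.

**Definition 1.** An estimator *attains* $(K,C_2)$ if, for every $M$ with $MNT\ge K^2$, every $\epsilon$, and every $\epsilon$-fleet with the given constants and dimensions,
$$\max_i\|\hat\theta-\theta^{(i)}\|\le\frac{K\sigma}{\sqrt{\lambda MNT}}+C_2\epsilon$$
with probability at least $3/4$.

### B. Lower Bound

The starting point is that a random trend can exactly invert the root of an autoregression.

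**Lemma 1 (Root inversion).** *Let $\mu>1$ and $z_0=0$. Let $g_r\sim\mathcal N(0,1)$ and $B\sim\mathcal N(0,\mu^2-1)$ be independent. The recursions*
$$z_{r+1}=\mu z_r+\mu g_r\qquad\text{and}\qquad z_{r+1}=\mu^{-1}z_r+B\mu^r+g_r$$
*give the same law to $(z_r)_{r\ge0}$.*

*Proof:* See Appendix A.

For $\mu-1\asymp1/T$, the roots differ by order $1/T$, and $B$ is of order $T^{-1/2}$. If the trend is carried by a feature of size $\sqrt\kappa$, its coefficient is only of order $(\kappa T)^{-1/2}$. Each trajectory needs an independent trend, and the root needs one further feature. This is possible when $N<d$.

**Proposition 1 (Hard fleets).** *Let $1\le N<d$, $\mu=1+1/(T+1)$, and*
$$\kappa\ge C\big(d+T\log(2MNT)+MN(N-1)\big).\tag{2}$$
*There are a feature map with $n_x=n_u=d$, a system $\theta_0$, and systems $\theta_1(\beta)$ indexed by $\beta\in\mathbb R^N$, with the following properties.*

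1. *All satisfy Assumptions 1–3 with $(\sigma,s,p)=(2,\frac1{10},\frac1{11})$ and $b=\lambda\kappa$.*
2. *The $(d,d)$ entry is $\mu$ in $\theta_0$ and $1/\mu$ in $\theta_1(\beta)$. Also $\|\theta_1(\beta)-\theta_1(\beta')\|=\|\beta-\beta'\|$.*
3. *Let $P_0$ be the law of the data when every client is $\theta_0$. Let $P_1$ be the law when client $i$ is $\theta_1(\beta^{(i)})$, with independent $\beta^{(i)}\sim\mathcal N(0,\tau^2I_N)$. For some $\tau^2\le C/(\kappa T)$, we have $\mathrm{TV}(P_0,P_1)\le1/8$.*

*Proof:* See Appendix B.

**Theorem 1 (Unavoidable amplification).** *In the setting of Proposition 1, let*
$$\epsilon=C\sqrt{\frac{N+\log M}{\kappa T}}.$$
*For every estimator there is an $\epsilon$-fleet on which, with probability at least $1/3$,*
$$\min_i\|\hat\theta-\theta^{(i)}\|\ \ge\ \frac1{4T}\ =\ c\,\epsilon\sqrt{\frac{\kappa}{T(N+\log M)}}.$$

*Proof:* See Appendix C.

**Remark 1.** The left side is the distance to the *nearest* client. The noise term in (1) is negligible beside $1/T$ once $M\gg dT/N$, up to logarithms. For $N=1$, condition (2) allows $M$ to be exponential in $\kappa/T$.

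### C. Reverse-Time Federated Averaging

Let $n=NT$. Each client lists its feature and next-state pairs as $(\phi_k,y_k)_{k=1}^n$, one trajectory after another and in time order. Set
$$\alpha=\min\{1/b,\,1/(\lambda n)\},\qquad q=\alpha\lambda n=\min\{n/\kappa,1\}.$$

> **Algorithm 1.** In round $r=0,1,\dots$:
>
> 1. Each client sets $\theta\leftarrow\bar\theta_r$.
> 2. For $k=n,n-1,\dots,1$, it updates $\theta\leftarrow\theta+\alpha(y_k-\theta\phi_k)\phi_k^\top$.
> 3. The server averages the results to obtain $\bar\theta_{r+1}$.

A local pass is governed by the matrices
$$H_0=I,\qquad H_k=(I-\alpha\phi_k\phi_k^\top)H_{k-1},\qquad D=I-H_n^\top H_n.$$
Let $\bar H$ and $\bar D$ be the averages of $H_n$ and $D$ over clients. For $\delta\in(0,1)$, put $\Gamma=n_x+d\log(2\kappa)+\log(1/\delta)$.

**Proposition 2 (Contraction).** *If $pNT\ge24$ and $pMNT\ge C\Gamma$, then $\bar D\succeq(q/9)I$ with probability at least $1-\delta/2$.*

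*Proof:* See Appendix D.

**Theorem 2 (Finite-sample error).** *Under the same conditions, with probability at least $1-\delta$, the iterates have a limit $\hat\theta$ with $\|\bar\theta_r-\hat\theta\|\le e^{-qr/18}\|\bar\theta_0-\hat\theta\|$ and*
$$\max_i\|\hat\theta-\theta^{(i)}\|\le C\sigma\sqrt{\frac{\Gamma}{\lambda MNT}}+3\max\Big\{1,\sqrt{\frac\kappa{NT}}\Big\}\,\epsilon.$$

*Proof:* See Appendix E.

**Remark 2.** Pooled least squares does not have this guarantee. Take $\phi=(u_1,\gamma u_2)$ with small $\gamma$, so that $\kappa\asymp\gamma^{-2}$. Let $\xi_1,\xi_2$ be independent, centered and uniform with variance one. Give the two halves of the fleet inputs $(\xi_1,\xi_2\pm\xi_1)$ and parameters $(\pm\epsilon/2,0)$. The average Gram matrix tends to $\mathrm{diag}(1,2\gamma^2)$, and the average of $y\phi^\top$ tends to $(0,\epsilon\gamma/2)$. As $M\to\infty$ the estimate tends to $(0,\epsilon/(4\gamma))$. Its heterogeneity constant is thus at least $c\sqrt\kappa$ for every $N$ and $T$.

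### D. Many Trajectories

Suppose that $N\ge d$. For each client and time, collect the $N$ features in $\Phi\in\mathbb R^{d\times N}$ and the $N$ next states in $Y$. Accept this time slice if $\Phi\Phi^\top\succeq\nu I$. Let $\hat\theta$ be the average of $Y\Phi^\top(\Phi\Phi^\top)^{-1}$ over all accepted slices, or zero if there are none. This takes one round of communication. With $m=\lceil Cd/p^2\rceil$, set
$$(\nu,\rho)=\begin{cases}(\lambda N/2,\ 1/2),&N\ge m,\\ (s^2/d,\ m^{-d}/2),&d\le N<m.\end{cases}$$

**Theorem 3 (No amplification).** *If $\rho MT\ge8\log(2/\delta)$, then with probability at least $1-\delta$,*
$$\max_i\|\hat\theta-\theta^{(i)}\|\le C\sigma\sqrt{\frac{n_x+d+\log(1/\delta)}{\nu\rho MT}}+\epsilon.$$

*Proof:* See Appendix F.

The bound does not involve $b$. For $N\ge m$ its noise term has the usual centralized order. For $d\le N<m$ that term carries a large factor depending on $d$ and $p$.

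**Corollary 1.** *Fix $(\sigma,s,p)=(2,\frac1{10},\frac1{11})$ and $n_x=n_u=d\ge2$.*

*(a) Let $N<d\le K^2$ and $\kappa\ge C\big(d+T\log(KT)+(N-1)K^2T\big)$. Every estimator attaining $(K,C_2)$ has*
$$C_2\ge c\sqrt{\frac{\kappa}{T\,(N+\log(KT))}}.$$

*(b) If $pNT\ge24$, then $K=C\sqrt{d\log\kappa}$ and $C_2=3\max\{1,\sqrt{\kappa/(NT)}\}$ are attainable.*

*(c) If $N\ge d$, then $C_2=1$ is attainable with $K$ depending only on $d$ and $N$.*

*Proof:* Parts (b) and (c) are Theorems 2 and 3 with $\delta=1/4$. For (a), take $M=\lceil64\sigma^2K^2T/(\lambda N)\rceil\le CK^2T/N$. Then (2) holds, $MNT\ge K^2$, and the noise term is at most $1/(8T)$. Since $1/3+3/4>1$, Theorem 1 forces $C_2\epsilon\ge1/(8T)$. ∎

**Remark 3.** Part (a) covers the $K$ of part (b) once $\kappa/\log\kappa\ge CdNT$. The bounds then match up to an absolute constant if $N\ge\log(KT)$, and up to $O(\sqrt{\log(KT)})$ otherwise. The logarithm comes from the maximum in Assumption 4. If the target is the mean parameter, and $\epsilon$ bounds the root-mean-square distance to it, the bounds match up to an absolute constant for every $N<d$ in this range. Appendices C and E also prove this version.

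## IV. Conclusion

With fewer trajectories than features, the best heterogeneity constant for ill-conditioned fleets is $\sqrt{\kappa/(NT)}$, up to a logarithm. Reverse-time federated averaging attains it, and $d$ trajectories per client remove the amplification.

The lower bound is a worst-case statement over feature maps. For $2\le N<d$ it uses different starting points for a client's trajectories, and it requires $K^2\lesssim\kappa/(NT)$. Neither restriction is present for $N=1$. Whether they can be removed for larger $N$ is open, as is the best noise term when $N$ is close to $d$.

## References

[1] O. Tupe, M. Hartman, L. R. Varshney, S. Prakash, "Federated nonlinear system identification," arXiv:2508.15025.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht, "Learning without mixing," COLT, 2018.

[3] N. Musavi, Z. Guo, G. Dullerud, Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," NeurIPS, 2024.

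[4] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, "On the sample complexity of the linear quadratic regulator," *Found. Comput. Math.*, 2020.

[5] S. Tu, R. Frostig, M. Soltanolkotabi, "Learning from many trajectories," arXiv:2203.17193.

[6] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli, "Streaming linear system identification with reverse experience replay," arXiv:2103.05896.

[7] T.-J. Chang, S. Shahrampour, "Distributed online system identification for LTI systems using reverse experience replay," arXiv:2207.01062.

[8] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy, "Accurate inference for adaptive linear models," ICML, 2018.

[9] G. Chamberlain, "Feedback in panel data models," *J. Econometrics*, 2022.

[10] W. Lee, "Identification and estimation of dynamic random coefficient models," arXiv:2505.01600.

[11] F. Guvenen, "An empirical investigation of labor income processes," *Rev. Econ. Dynamics*, 2009.

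[12] J. Schalkwijk, T. Kailath, "A coding scheme for additive noise channels with feedback, I," *IEEE Trans. Inf. Theory*, 1966.

[13] H. Wang, L. F. Toso, J. Anderson, "FedSysID: A federated approach to sample-efficient system identification," L4DC, 2023.

[14] L. Xin, L. Ye, G. Chiu, S. Sundaram, "Learning dynamical systems by leveraging data from similar systems," arXiv:2302.04344.

[15] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[16] V. Koltchinskii, S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *IMRN*, 2015.

## Appendix

We use two standard facts. The unit sphere of $\mathbb R^d$ has an $r$-net of size at most $(1+2/r)^d$. If $n$ adapted indicators each have conditional mean at least $p$, their sum is below $pn/2$ with probability at most $e^{-pn/8}$ (Chernoff's bound).

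### A. Proof of Lemma 1

In the second recursion, the law of $B$ given $z_0,\dots,z_r$ is Gaussian with precision
$$\frac1{\mu^2-1}+\sum_{k<r}\mu^{2k}=\frac{\mu^{2r}}{\mu^2-1}.$$
Its mean is the inverse of this precision times the telescoping sum
$$\sum_{k<r}\mu^k(z_{k+1}-\mu^{-1}z_k)=\mu^{r-1}z_r.$$
So $B\mu^r$ has conditional mean $(\mu-\mu^{-1})z_r$ and variance $\mu^2-1$. Hence $z_{r+1}$ is conditionally $\mathcal N(\mu z_r,\mu^2)$, as in the first recursion. ∎

### B. Proof of Proposition 1

*Construction.* Let $R^2=\lambda\kappa/20$. By (2), we have $R\ge10$ and $10R^2+d\le b$. Choose Lipschitz functions $F:\mathbb R\to[0,3R]$ and $h:\mathbb R\to[0,1]$ such that

- $(F,h)=(0,1)$ on $[-5,5]$;
- $(F,h)=(R\mu^r,0)$ on a neighborhood of $R\mu^r$, for each $r=0,\dots,T$.

This is possible because $\mu^{T+1}\le e$. Let $S$ be the $4R$-periodic function equal to $z$ on $[-R,R]$ and to $2R-z$ on $[R,3R]$.

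Let $\eta>0$ be small. It is chosen last, and $O(\cdot)$ hides constants depending on $M,N,T,d,R$. Convolution with a narrow Gaussian gives real-analytic functions $F_\eta,h_\eta,S_\eta$ that have the same bounds as $F,h,S$ and are uniformly within $\eta$ of them. Define the coordinates of $\phi$ by
$$[\phi(x,u)]_k=u_k^2F_\eta(\eta^2x_k)+u_kh_\eta(\eta^2x_k)\quad(k<d),\qquad[\phi(x,u)]_d=u_d^2S_\eta(x_d).$$
The parameters are
$$\theta_0=\mathrm{diag}(\mu\eta^{-2}I_{d-1},\ \mu),\qquad\theta_1(\beta)=\mathrm{diag}(\mu\eta^{-2}I_{d-1},\ \mu^{-1})+\sum_{k\le N}\beta_ke_de_k^\top.$$
Part 2 is immediate.

Input coordinates are independent and uniform on $\{1-\eta\le|u|\le1\}$. Noise coordinates are independent standard normals conditioned on $[-1/\eta,1/\eta]$. For $\theta_0$ only, the last noise coordinate is multiplied by $\mu$. Trajectory $j$ is reset to $x_{-1}=\eta^{-2}Re_j$, and one step of the dynamics produces $x_0$. The argument below holds even if this extra step is observed.

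Write $z_t=x_{t,d}$ and $\xi_{t,k}=\mathrm{sign}(u_{t,k})$. On trajectory $j$, for $-1\le t<T$, we surely have
$$\phi_{t,j}=R\mu^{t+1}+O(\eta),\qquad\phi_{t,k}=\xi_{t,k}+O(\eta)\ \ (k\ne j,d),\qquad\phi_{t,d}=S(z_t)+O(\eta).\tag{3}$$
Indeed, $\eta^2x_{t+1,k}=\mu\phi_{t,k}+O(\eta)$ for $k<d$. By induction, $\eta^2x_{t,j}$ stays in the chosen neighborhood of $R\mu^{t+1}$, and the other rescaled coordinates with $k<d$ stay in $[-5,5]$.

*Part 1.* We have $\|\phi(x,u)\|\le\sqrt d\,(3R\|u\|_\infty^2+\|u\|_\infty)$ for every $x$. After one step, the state is therefore bounded by a continuous function of the input and noise magnitudes that vanishes at zero. This is global input-to-state stability. The rest of Assumption 1 holds by construction.

Symmetric truncation decreases $\mathbb E\cosh(aw)$, and $\mu\le3/2$, so Assumption 2 holds with $\sigma=2$. By (3), $\|\phi_t\|^2\le10R^2+d\le b$.

For excitation, condition on the states and inputs through time $t-1$, where $t\ge0$. Fix a unit $v$, and let $v'$ consist of its coordinates other than $j$ and $d$. Up to $O(\eta)$, $v^\top\phi_t$ equals
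$$X=v_jR\mu^{t+1}+v_dS(z_t)+X',\qquad X'=\sum_{k\ne j,d}v_k\xi_{t,k}.$$
Here $X'$ is symmetric and independent of $z_t$. There are three cases.

- Suppose $|v_d|\ge1/2$. The density of $z_t$ is unimodal and at most $0.45$, so its density modulo $4R$ is at most $0.45+1/(4R)\le1/2$. The preimage under $S$ of an interval of length $1/2$ has length at most $1$ per period. Conditioning on $X'$ gives $\Pr(|X|\ge1/8)\ge1/2$.
- Suppose $\|v'\|\ge1/2$. Since $\mathbb EX'^4\le3\|v'\|^4$, the Paley–Zygmund inequality gives $\Pr(|X'|\ge1/4)\ge3/16$. By symmetry, $\Pr(|X|\ge1/4)\ge3/32$.
- Otherwise $|v_j|>1/\sqrt2$, so $|X-X'|\ge R/5\ge2$. By symmetry, $\Pr(|X|\ge2)\ge1/2$.

For small $\eta$, Assumption 3 follows with $s=1/10$ and $p=1/11$.

*Part 3.* Take $\tau^2=(\mu^2-1)/R^2\le2/(R^2T)$. The inputs and the first $d-1$ state coordinates have the same law in all these systems. They are independent of $\beta$ and of the last noise coordinate. Let $Q$ keep their law and generate each trajectory's $z$ independently from the first recursion of Lemma 1, with $r=t+1$.

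By that lemma, we also obtain $Q$ by drawing the $\beta^{(i)}$ and running
$$z_{t+1}=\mu^{-1}z_t+R\beta^{(i)}_j\mu^{t+1}+g_t\tag{4}$$
on trajectory $j$ of client $i$. This uses the independence of the $MN$ variables $\beta_j^{(i)}$.

Let $P_0',P_1'$ be $P_0,P_1$ with the last noise coordinate untruncated. By coupling, $\mathrm{TV}(P_a,P_a')\to0$ as $\eta\to0$. Compare $Q$ with $P_0'$ using the first description of $Q$. Compare it with $P_1'$ using (4), keeping $\beta$ in both joint laws, which can only increase the divergence.

In each comparison the transitions of $z$ are Gaussian with equal variance. By (3), their means differ by $\Delta_t$ standard deviations, where
$$|\Delta_t|\le|S(z_t)-z_t|+\Big|\sum_{k\le N,\,k\ne j}\beta_k\xi_{t,k}\Big|+O(\eta)(1+\|\beta\|),$$
with $\beta=0$ in the first comparison.

Under $Q$, $z_t$ is centered Gaussian with variance at most $e^2(T+1)\le16T$. Since $|S(z)-z|\le2|z|\mathbf 1\{|z|>R\}$, Cauchy–Schwarz bounds the second moment of the first term by $CTe^{-R^2/(64T)}$. The second term has second moment at most $(N-1)\tau^2$. There are at most $2MNT$ transitions, so the chain rule gives
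$$\mathrm{KL}(Q\|P_a')\le CMNT^2e^{-R^2/(64T)}+\frac{CMN(N-1)}{R^2}+O(\eta^2).$$
This is at most $1/200$ when the constant in (2) is large and $\eta$ is small. Pinsker's inequality gives $\mathrm{TV}(Q,P_a')\le1/20$. Hence $\mathrm{TV}(P_0,P_1)\le1/10+o(1)\le1/8$. ∎

### C. Proof of Theorem 1

Let $E$ be the event that $\max_i\|\beta^{(i)}\|^2\le\tau^2(2N+3\log(20M))$. The bound $\Pr(\chi_N^2>2N+3x)\le e^{-x}$ gives $\Pr(E)\ge19/20$. On $E$ the clients $\theta_1(\beta^{(i)})$ form an $\epsilon$-fleet. So do $M$ copies of $\theta_0$.

Let $A=\{\hat\theta_{dd}\le(\mu+\mu^{-1})/2\}$. By Proposition 1,
$$P_0(A)+P_1(A^c\cap E)\ge1-\tfrac18-\tfrac1{20}>\tfrac23,$$
where $P_1$ is extended to include the $\beta^{(i)}$. So either $A$ has probability above $1/3$ under the homogeneous fleet, or $A^c$ has probability above $1/3$ under some fixed fleet in $E$. In either case, $\hat\theta_{dd}$ misses the entry shared by all clients by at least $(\mu-\mu^{-1})/2\ge1/(4T)$.

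For Remark 3, use $E=\{M^{-1}\sum_i\|\beta^{(i)}\|^2\le20N\tau^2\}$ and Markov's inequality. This removes $\log M$ from $\epsilon$. ∎

### D. Proof of Proposition 2

Since $\alpha\|\phi_k\|^2\le1$, every $v$ satisfies
$$\|H_kv\|^2\le\|H_{k-1}v\|^2-\alpha(\phi_k^\top H_{k-1}v)^2.\tag{5}$$
In particular $0\preceq D\preceq I$.

Fix a unit $v$, and let $B_k$ be the indicator of $|\phi_k^\top H_{k-1}v|\ge s\|H_{k-1}v\|$. The vector $H_{k-1}v$ depends only on earlier features. By Assumption 3 and independence across trajectories, $B_k$ has conditional mean at least $p$.

Call a client good if $\sum_kB_k\ge pn/2$. For a good client, (5) gives $v^\top Dv\ge1-e^{-q/2}\ge q/3$. Clients are independent, so at least half are good except with probability
$$2^Me^{-Mpn/16}\le e^{-Mpn/32}.$$
When at least half are good, $v^\top\bar Dv\ge q/6$.

Apply this on a $(\sqrt q/14)$-net, whose size is at most $(29\sqrt\kappa)^d$ because $q\ge1/\kappa$. The total failure probability is at most $\delta/2$. The map $v\mapsto\|\bar D^{1/2}v\|$ is 1-Lipschitz, and $1/\sqrt6-1/14>1/3$. The claim follows. ∎

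### E. Proof of Theorem 2

*Convergence.* Unrolling the backward pass shows that client $i$ maps $\theta$ to
$$\theta^{(i)}+(\theta-\theta^{(i)})H^{(i)}_n+\alpha\sum_kw_k\phi_k^\top H^{(i)}_{k-1}.$$
Let $Z$ be the average of the last term over clients. Work on the event of Proposition 2. Convexity gives $\|\bar H\|^2\le1-q/9$, which proves the convergence claim. For any matrix $\theta$, the fixed point satisfies
$$(\hat\theta-\theta)(I-\bar H)=\frac1M\sum_i(\theta^{(i)}-\theta)(I-H_n^{(i)})+Z.\tag{6}$$

*Heterogeneity.* Fix a unit $v$ and put $g=(I-\bar H)^{-1}v$. For each client,
$$\|(I-H_n)g\|^2+g^\top Dg=2g^\top(I-H_n)g.$$
Averaging gives
$$\frac1M\sum_i\|(I-H_n^{(i)})g\|^2+g^\top\bar Dg=2g^\top v\le2\|g\|.$$
Since $g^\top\bar Dg\ge q\|g\|^2/9$, we obtain $\|g\|\le18/q$, and then
$$g^\top\bar Dg\le\frac{36}q,\qquad\frac1M\sum_i\|(I-H_n^{(i)})g\|^2\le2\|g\|-\frac q9\|g\|^2\le\frac9q.\tag{7}$$
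Multiply (6) on the right by $g$ and apply Cauchy–Schwarz:
$$\|(\hat\theta-\theta)v\|\le\frac3{\sqrt q}\Big(\frac1M\sum_i\|\theta^{(i)}-\theta\|^2\Big)^{1/2}+\|Zg\|.\tag{8}$$

*Noise.* We use [15, Theorem 1]. Let $\psi_k$ be predictable vectors, let $\zeta_k$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $V=V_0+\sum\psi_k\psi_k^\top$ with $V_0\succ0$ fixed. Then, with probability at least $1-\delta'$,
$$\Big\|V^{-1/2}\sum\zeta_k\psi_k\Big\|^2\le\sigma^2\Big(\log\frac{\det V}{\det V_0}+2\log\frac1{\delta'}\Big).$$

List the samples client by client, and take $\psi_k=\sqrt{\alpha/M}\,H_{k-1}^\top\phi_k$ and $V_0=(q/9)I$. Because the pass runs backward, $\psi_k$ is determined before $w_k$ is drawn. By (5), $\sum\psi_k\psi_k^\top\preceq\bar D\preceq I$, so the log-determinant ratio is at most $d\log(10\kappa)$.

We have $Z=\sqrt{\alpha/M}\sum w_k\psi_k^\top$. Apply the inequality to $\zeta_k=a^\top w_k$ for each $a$ in a $1/2$-net of the sphere of $\mathbb R^{n_x}$. With probability at least $1-\delta/2$,
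$$\|ZV^{-1/2}\|\le C\sigma\sqrt{\alpha\Gamma/M}.$$
On the event of Proposition 2 we also have $V\preceq2\bar D$. By (7), simultaneously for all unit $v$,
$$\|Zg\|\le\|ZV^{-1/2}\|\sqrt{72/q}\le C\sigma\sqrt{\frac{\Gamma}{\lambda Mn}}.$$
Taking $\theta=\theta^{(l)}$ in (8) for each $l$ proves the theorem. Taking the mean parameter gives the version in Remark 3. ∎

### F. Proof of Theorem 3

*Acceptance probability.* Given the past, the columns of a slice are independent, and each satisfies the small-ball inequality of Assumption 3. We show that the slice is accepted with conditional probability at least $\rho$.

Consider any $m'\ge m$ independent vectors satisfying that inequality. The sets $\{x:|v^\top x|\ge s\}$ have VC dimension $O(d)$. The VC and bounded-differences inequalities require only independence. They show that, with probability at least $1-1/(2d)$, the empirical frequencies of all these sets are within
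$$C\sqrt{d/m'}+\sqrt{\log(2d)/(2m')}\le p/2$$
of their means. On this event,
$$\text{for every unit }v,\text{ at least }pm'/2\text{ of the vectors have }|v^\top x|\ge s.\tag{9}$$
This is the argument of [16], and it settles the case $N\ge m$.

For $d\le N<m$, draw $m$ independent copies of each of the first $d$ columns. With probability at least $1/2$, (9) holds in all $d$ groups. Select one vector from each group so as to maximize the absolute determinant. The maximum is nonzero, because (9) allows a greedy choice of linearly independent vectors.

Each selected vector is at distance at least $s$ from the span of the others. Otherwise, (9) applied to the normal of that span would give a replacement with a larger determinant. The rows of the inverse of the selected matrix $A$ have norms equal to the reciprocals of these distances. Hence $\|A^{-1}\|_F^2\le d/s^2$, so $AA^\top\succeq(s^2/d)I$.

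Each of the $m^d$ possible selections has the law of the original $d$ columns. By a union bound, those columns satisfy the same inequality with probability at least $m^{-d}/2$.

*Error.* Let $J$ be the number of accepted slices. Chernoff's bound gives $J\ge J_0:=\rho MT/2$ with probability at least $1-\delta/2$.

An accepted slice contributes $\theta^{(i)}+W\Phi^\top(\Phi\Phi^\top)^{-1}$, where the noise matrix $W$ is independent of $\Phi$ and of the past. The first terms average to a convex combination of the client parameters, which is within $\epsilon$ of each of them.

For unit vectors $a,v$, let $U$ be the sum of $a^\top W\Phi^\top(\Phi\Phi^\top)^{-1}v$ over accepted slices. Acceptance is decided before $W$ is drawn, and each summand is conditionally sub-Gaussian with variance proxy $\sigma^2/\nu$. Thus
$$\mathbb E\exp\big(\omega U-\omega^2\sigma^2J/(2\nu)\big)\le1$$
for every real $\omega$. Choosing $\omega=r\nu/\sigma^2$ with $r>0$ gives
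$$\Pr(U\ge rJ,\ J\ge J_0)\le\exp\big(-J_0r^2\nu/(2\sigma^2)\big).$$
Take $r=C\sigma\sqrt{(n_x+d+\log(1/\delta))/(\nu J_0)}$ and a union bound over $1/4$-nets for $a$ and $v$. Outside a further event of probability $\delta/2$, the averaged noise matrix has norm at most $2r$. ∎
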